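# Hidden Convexity in PaTH Attention: Training One Head on Noisy Reversible State Tracking

Claude

*Autonomous unpublished manuscript*

## Abstract

PaTH attention encodes position by a product of data-dependent Householder-like matrices, and one PaTH layer can represent an $\mathsf{NC}^1$-complete problem. This does not say what training will find. We study one head with orthonormal key and query projections, trained to maximize the mean logit of the correct key, and show that this nonconvex problem has the value and the optimality certificates of a semidefinite program. We assume that the text is driven by a positive definite reversible Markov chain, that the key–query distance is geometric, and that the head dimension exceeds the latent dimension times the number of Markov states. Each token acts on a latent state by a random map whose mean is a symmetric contraction with at most one negative eigenvalue. Then every local maximum is global, and no contractive multiplicative position encoding of any dimension does better. The head need not be able to fit the data exactly, and perturbed gradient descent approaches the optimum in polynomial time. For noiseless swap tracking, with polynomially many examples and a small logit scale, every local minimum of the softmax training loss is, with high probability, correct at all lengths. For independent tokens and norm-constrained projections, we also rule out barriers for Poisson distances, where short examples are exponentially rare.

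## 1 Introduction

Multiplicative position encodings place a product of transition matrices between each key and query. In RoPE [2] every factor is the same rotation, and the resulting transformers lie in $\mathsf{TC}^0$ [3]. PaTH [1] lets each token choose a factor $I-\beta ww^\top$. With suitable weights, one PaTH layer tracks swaps of five objects, which is $\mathsf{NC}^1$-complete.

Yang et al. [1] separate this representation result from the question of whether such weights can be learned, and they examine that question experimentally. The distinction matters, since related recurrent models often fail to learn automata that they can represent [4, 5]. The closest published optimization guarantee for an $\mathsf{NC}^1$-complete task uses chain-of-thought supervision [6]. An end-to-end analysis of PaTH must handle objectives of unbounded degree and a nonconvex set of transitions. Text also raises two further difficulties: tokens are correlated, and they may be ambiguous about their effect on the state. In the latter case there is no exact solution to converge to.

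This work gives a global analysis that allows for all four difficulties. We consider one head with orthonormal projections and enough dimensions, trained on the mean logit of the correct key. The token process is reversible and positive definite, the mean dynamics are symmetric with at most one negative eigenvalue per token, and the distance is geometric with any mean $N\ge1$. Under these assumptions every approximate second-order stationary point yields a nearly tight feasible point of a semidefinite program (Theorem 2.1). The same program bounds every contractive multiplicative encoding. So in this setting local search over rank-one updates does as well as global search over dense transitions of any dimension.

Polynomial-time learning follows (Corollary 3.1). For noiseless swaps and a small logit scale, the guarantee extends to softmax cross-entropy and gives extrapolation to every length from a finite sample (Theorem 3.2). For independent tokens and norm-constrained projections, we obtain a qualitative guarantee for a broad class of distance distributions (Theorem 2.2). Finally, we construct spurious optima that appear when the extra dimension or the geometric distribution is removed from Theorem 2.1 (Proposition 3.3).

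## 2 The Landscape of a PaTH Head

We write $\|\cdot\|$ for the Euclidean or Frobenius norm and $\|\cdot\|_{\rm op}$ for the operator norm. A *contraction* has operator norm at most 1. For symmetric $Y$, let $|Y|=(Y^2)^{1/2}$. The set $\mathrm{St}(d,r)$ consists of the $d\times r$ matrices with orthonormal columns.

### 2.1 Retrieval through a Latent State

**Tokens.** A finite vocabulary $\Sigma$ is partitioned into $b$ classes. The classes follow a stationary reversible Markov chain with transition matrix $P$ and stationary distribution $\pi$. All eigenvalues of $P$ are at least $\kappa>0$. Given the classes, tokens are drawn independently from distributions $p(\cdot\mid c)$. Put $p_a=\pi_c\,p(a\mid c)$ for $a\in c$, and $p=\min_ap_a>0$. One class gives independent tokens, with $\kappa=1$. Singleton classes give Markov text.

**Examples.** Draw $n\ge0$ with probability $(1-\gamma)\gamma^n$, where the mean $N=\gamma/(1-\gamma)$ is at least 1. Then draw classes $c_0,\dots,c_{n+1}$ and tokens $a_1,\dots,a_n$. Position 0 holds the correct key, with feature $\xi\in\mathbb R^r$. Position $n+1$ holds the query, with feature $\zeta\in\mathbb R^r$. We assume

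$$\mathbb E[\xi\zeta^\top\mid n,\text{classes},\text{tokens}]=\tfrac1r\,U_{a_1}\cdots U_{a_n},\tag{1}$$

where each unknown $U_a$ is a symmetric contraction with at most $k$ negative eigenvalues.

For instance, let $\zeta$ be isotropic, and let each token independently trigger a random matrix $I-\beta ww^\top$ with $\|w\|=1$ and $\beta\in[0,2]$. Let $\xi$ be the product of these matrices applied to $\zeta$. Then $U_a=I-C_a$ with $C_a\succeq0$ and $\operatorname{tr}C_a\le2$, so (1) holds with $k=1$. This covers swaps, erasures, and tokens that are ambiguous among any number of them.

**The head.** The parameters $\theta$ are $K_c,Q_c\in\mathrm{St}(d,r)$ for each class and $V_a\in\mathrm{St}(d+k,k)$ for each token. Let $\Pi$ keep the first $d$ coordinates. The transitions and the logit are

$$H_a=I-2\,\Pi V_aV_a^\top\Pi^\top,\qquad s=(K_{c_0}\xi)^\top H_{a_1}\cdots H_{a_n}(Q_{c_{n+1}}\zeta).$$

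The key and query positions have identity transitions. For $k=1$, write $V_a=(w_a\cos\phi_a,\ \sin\phi_a)$ with $\|w_a\|=1$. Then $H_a=I-\beta_aw_aw_a^\top$ with $\beta_a=2\cos^2\phi_a$, which is PaTH with a learned $\beta_a\in[0,2]$. For larger $k$, each $H_a$ is a product of $k$ commuting Householder-like matrices.

All parameters are trained jointly to maximize

$$J(\theta)=r\,\mathbb E[s]\le r.$$

A point is *$\varepsilon$-stationary* if the Riemannian gradient has norm at most $\varepsilon$ and the Riemannian Hessian is $\preceq\varepsilon I$. For a loss, we apply this definition to its negative. Every local optimum is 0-stationary.

### 2.2 Training as a Semidefinite Program

Give families $X=(X_c)$ of $d\times r$ matrices the inner product $\langle X,X'\rangle=\sum_c\pi_c\operatorname{tr}(X_c^\top X'_c)$, with norm $\|\cdot\|_\pi$. Define

$$(PX)_c=\sum_{c'}P_{cc'}X_{c'},\qquad (MX)_c=\sum_{a\in c}p(a\mid c)H_aX_cU_a,\qquad G=(N+1)P^{-1}.$$

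By (1), distance $n$ contributes $\langle K,(PM)^nPQ\rangle$. Summing the geometric series gives

$$J=\langle K,RQ\rangle,\qquad R=(G-NM)^{-1}.\tag{2}$$

Householder-like matrices are symmetric, so $M$ is a self-adjoint contraction. Consequently

$$\Lambda^{-1}I\preceq R\preceq I,\qquad\Lambda:=(N+1)/\kappa+N.$$

Now take symmetric $r\times r$ matrices $T_a$ and $S_c$, and put $\bar T_c=\sum_{a\in c}p(a\mid c)T_a$. The operators $G$, $\bar T$ and $S$ act on families of vectors in $\mathbb R^r$, the last two class by class. They act on families of matrices row by row. Define

$$\boxed{\,J^*=\inf\Big\{\sum_c\pi_c\operatorname{tr}S_c\ :\ T_a\succeq\pm U_a,\quad S_c\succ0,\quad G-N\bar T\succeq S^{-1}\Big\}.}\tag{3}$$

A Schur complement makes the last constraint linear, so (3) is a semidefinite program. It does not involve $d$ or $k$.

**Theorem 2.1.** *Let the data be as in §2.1.*

*(a) In any head dimension, arbitrary contractions $H_a,K_c,Q_c$ give $J\le J^*$. The $H_a$ may be dense and nonsymmetric.*

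*(b) Let $d>rb$ and $\delta:=15\Lambda^3\sqrt{k\varepsilon/p}<1$. Every $\varepsilon$-stationary point of the head in §2.1 satisfies*
$$J\ge(1-\delta)J^*.$$
*In particular, every local maximum is global and has value $J^*$.*

The proof is in Appendix A. The resolvent $R$ is convex in the transitions. Hence second-order stationarity forces each token to solve a one-step eigenvalue problem, although the token occurs many times in each product. The matrix of that problem is congruent to $U_a$ padded with zeros, so $k$ Householder directions solve it as well as any contraction can. These solutions supply the $T_a$. Rotations into an unused head dimension then establish the last constraint of (3).

Part (a) includes RoPE. With independent tokens, a data-independent transition sees only $\bar U=\sum_ap_aU_a$. Taking $T=|\bar U|$ gives $J\le\operatorname{tr}(I+N(I-|\bar U|))^{-1}$. For uniformly random swaps of five objects (§3.2), this bound is $4/(1+N/2)$. Every local maximum of a five-dimensional PaTH head has $J=4$.

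The theorem is not a statement about recovering planted parameters. Suppose one token erases a coordinate and another reflects along a vector $\alpha$ at a generic angle to it. Short examples favor the reflection along $K\alpha$, but no maximizer of $J$ uses that reflection (Appendix A.3). Long products change the optimum, and local search still finds it.

**Extension: other distance distributions.** Let $g(x)=\mathbb E[x^n]$. Call the distribution of $n$ *admissible* if $\mathbb E[n^2]<\infty$ and $g>0$, $g'>0$, $g''\ge0$ on $[-1,1]$. Poisson and negative binomial distributions with positive mean are admissible, as are their finite mixtures. Under a Poisson distribution of mean $t$, distances 0 and 1 together have probability only $(1+t)e^{-t}$.

**Theorem 2.2.** *Assume (1), independent tokens, an admissible distance distribution and $d\ge\max(r,2)$. Constrain $K,Q\in\mathbb R^{d\times r}$ only by $\|K\|=\|Q\|=1$.*

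*(a) Every 0-stationary point with $\operatorname{rank}K=r$ is a global maximum of $J$.*

*(b) Every point is joined to a global maximum by a continuous path on which $J$ never falls below its starting value.*

Thus in this setting a suboptimal second-order stationary point must have a rank-deficient key matrix, and no barrier surrounds it. The proof is in Appendix A.4.

## 3 Efficient Learning

### 3.1 From Stationarity to Polynomial Time

We use the perturbed Riemannian gradient descent (PRGD) of Criscitiello and Boumal [7], with the second-order retraction $(\theta+E)(I+E^\top E)^{-1/2}$ applied blockwise. Their Theorem 3.4 implies the following. Suppose a function is bounded by $D$, and its pullbacks by the retraction have derivatives of orders one to three bounded by $D$ on tangent balls of radius $1/2$. Then, from any starting point, PRGD visits an $\varepsilon$-stationary point with probability at least $1-\delta$. The number of gradient steps is polynomial in $D$, $1/\varepsilon$, $1/\delta$ and the dimension. We return the iterate with the best training objective.

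**Corollary 3.1.** *In the setting of §2.1, let $d>rb$ and $\|\xi\|,\|\zeta\|\le1$. Fix $\delta\in(0,1)$. With $\mathrm{poly}(d,k,\Lambda,1/p,1/\delta)$ examples and steps, PRGD on the empirical mean logit returns $\theta$ with $J(\theta)\ge J^*-\delta$. This holds from any initialization, with probability at least $1-\delta$.*

### 3.2 Softmax Training and Length Extrapolation

In the *shell game* there are $m\ge2$ cups, and each token denotes an unknown transposition of them. After $a_1,\dots,a_n$, a uniformly random cup $y$ is queried. The only label is the cup $x$ in which the object now under $y$ started.

Put $r=m-1$ and represent the cups by the unit vertices $\xi_1,\dots,\xi_m$ of a centered regular simplex in $\mathbb R^r$. Then $\sum_z\xi_z=0$ and $\sum_z\xi_z\xi_z^\top=\frac mrI$. Token $a$ acts by a reflection $U_a=I-2\alpha_a\alpha_a^\top$, and $\xi_x=U_{a_1}\cdots U_{a_n}\xi_y$. So (1) holds with $k=1$.

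The context lists the cups and then the swaps. Cup $z$ has key $K_{c_0}\xi_z$ and an identity transition. Let $s_z$ be its logit against the query $Q_{c_{n+1}}\xi_y$. The other $n+1$ positions have zero keys, as in the construction of [1]. The head answers with its most attended cup. At logit scale $\tau$, its cross-entropy is

$$\ell=-\log\frac{e^{\tau s_x}}{n+1+\sum_ze^{\tau s_z}}.\tag{4}$$

Since $\sum_zs_z=0$, the objective $J$ is proportional at every scale to the mean log-ratio between attention on the correct cup and attention on a random wrong cup. At small scales we can also handle (4) itself.

**Theorem 3.2.** *Consider the shell game with the tokens, distances and head of §2.1. Let $k=1$, let $d>(m-1)b$, and let $P$ be irreducible. Let $\omega$ be the minimum of $p$, $\kappa$ and the nonzero entries of $P$. For $\delta\in(0,1)$ there is $B=\mathrm{poly}(d,N,1/\omega,1/\delta)$ with the following property. If $0<\tau\le1/B$ and there are at least $B$ training examples, then with probability at least $1-\delta$:*

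*(a) Every local minimum of the training cross-entropy answers every input of every length correctly.*

*(b) From a given arbitrary initialization, $B$ steps of PRGD followed by $B\log L$ ordinary Riemannian gradient steps give a head that is correct on all inputs of length at most $L$, for any $L\ge2$.*

Both results are proved in Appendix B. The sample size does not depend on $L$.

For $m=5$, five queries decide whether a sequence of swaps is the identity. With all ten transpositions this is the $\mathsf{NC}^1$-complete problem used in [1], going back to Barrington [8]. For independent tokens, head dimension five is enough to learn it.

### 3.3 Discussion

The geometric distribution contains short examples, and in the shell game these determine the solution. This does not explain the absence of spurious optima. A distribution can consist almost entirely of short examples and still create them.

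**Proposition 3.3.** *Consider $J$ for the five-cup shell game, with orthonormal projections and independent tokens, one for each of the ten transpositions.*

*(a) If $d=r=4$ and the distance is geometric with sufficiently large mean, there is a non-global local maximum with $\det K=\det Q$.*

*(b) For every sufficiently small $\eta>0$ there are token probabilities with the following property. For every $d\ge4$ and all sufficiently large even $n$, giving distances $0,1,n$ the probabilities $\frac{1-\eta}2,\frac{1-\eta}2,\eta$ produces a non-global local maximum.*

The proof is in Appendix C. Both constructions start from a head that multiplies permutations consistently but confuses the names of two cups. Long examples penalize the inconsistency needed to repair this one token at a time. Part (a) also shows that the dimension bound of Theorem 2.1 cannot be lowered for independent tokens.

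## 4 Related Work

**Expressivity and learnability of state tracking.** Reflections give linear recurrences the ability to track groups [9, 10], and the circuit complexity of these recurrences is studied in [11]. These results concern what weights exist. Huang et al. [6] prove that gradient descent learns state tracking with chain of thought. For symmetric group actions, their guarantee extends to a constant multiple of the training length, and further with self-training. Wang et al. [12] learn compositions with logarithmic-depth transformers from easy-to-hard data. Marchetti et al. [13] analyze feature learning for group composition in two-layer networks. Giapitzakis et al. [14] prove statistical-query hardness for semiautomata on long uniform words. Howe [5] observes experimentally that Householder recurrences without an additive input often learn exact automata.

**Benign nonconvex problems.** Global guarantees are known for classes of time-invariant linear systems [15] and for regularized filters [16]. Our transitions instead depend on the tokens, do not commute, and obey a rank constraint. Deriving a dual certificate from an unused dimension is the standard argument for low-rank semidefinite programming [17, 18]. Step 5 of our proof follows that argument, and is related to its use in orthogonal synchronization [19]. The variational formula in Lemma A.2 and the concavity it implies are known from the theory of quantum fidelity [20]. Transferring a population landscape to a sample follows [21]. The new step is the reduction from shared products of Householder matrices, of unbounded length, to the program (3).

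## 5 Limitation

The results concern a single head, supervised through its attention logits. Each token has its own transition parameters, and each class has its own projections. We omit the short convolution of [1] and parameterize $\beta$ by a squared cosine, so that 0 and 2 are attainable. Symmetry of $U_a$ and reversibility of $P$ are used throughout, so generators such as 3-cycles are not covered. The key and query features must span the latent space, as in (1). We treat cross-entropy only for noiseless swaps at a small logit scale, and we assume exact arithmetic. Theorem 2.2 gives no running time, and our polynomial bounds apply only to geometric distances.

## 6 Conclusion

For symmetric latent dynamics, positive definite reversible text and geometric distances, mean-logit training of a sufficiently wide PaTH head with orthonormal projections has no spurious local optima. Its value is that of a semidefinite program which bounds all contractive multiplicative encodings. In this setting the rank-one structure of PaTH loses nothing when each token's mean action has at most one negative eigenvalue, and the symmetry of its transitions is what makes the analysis possible.

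## A Global Optimality

We use three standard facts about products of Stiefel manifolds with the Euclidean metric.

- A Euclidean gradient $F$ at a block $K$ projects to $F-K\operatorname{sym}(K^\top F)$, where $\operatorname{sym}(A)=(A+A^\top)/2$.
- In a tangent direction $E$, the Hessian of $f$ is
$$D^2f[E,E]-Df[\theta E^\top E],\tag{5}$$
with the product taken blockwise.
- Along any curve through an $\varepsilon$-stationary point,
$$(f\circ\theta)''\le\varepsilon\big(\|\theta'\|^2+\|\theta''\|\big).\tag{6}$$

### A.1 One Token

An *elementary rotation* of $V\in\mathrm{St}(d+k,k)$ is the unit-speed geodesic
$$V(t)=V+\big((\cos t-1)v+(\sin t)u\big)y^\top.$$
Here $y\in\mathbb R^k$ is a unit vector, $v=Vy$, and $u$ is a unit vector orthogonal to the columns of $V$. At $t=0$ the transition has derivatives
$$\dot H=-2\Pi(uv^\top+vu^\top)\Pi^\top,\qquad\ddot H=-4\Pi(uu^\top-vv^\top)\Pi^\top.$$
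Their operator norms are at most 2 and 4.

**Lemma A.1.** *Let $Y$ be a symmetric contraction with at most $k$ negative eigenvalues. Suppose $|\operatorname{tr}\dot HY|\le\eta$ and $\operatorname{tr}\ddot HY\le\eta$ for every elementary rotation of $V$. Then*
$$\operatorname{tr}|Y|-\operatorname{tr}HY\le k\eta,\qquad\|HY-|Y|\|^2\le2k\eta.$$

*Proof.* Write $\tilde Y=\Pi^\top Y\Pi$ in blocks with respect to the column space of $V$ and its complement. Let $A_1$ and $A_2$ be the diagonal blocks. The hypotheses say that the off-diagonal block has operator norm at most $\eta/4$ and that $\lambda_{\max}(A_1)\le\lambda_{\min}(A_2)+\eta/4$. Hence
$$\tilde Y\succeq(A_1-\tfrac\eta2I)\oplus(A_2-\tfrac\eta4I),$$
and the first summand contains the $k$ smallest eigenvalues of the right side.

The matrix $\tilde Y$ has at most $k$ negative eigenvalues and at least $k$ zero eigenvalues. Its $k$ smallest eigenvalues therefore sum to $(\operatorname{tr}Y-\operatorname{tr}|Y|)/2$. This sum is at least $\operatorname{tr}A_1-k\eta/2$. Since $\operatorname{tr}HY=\operatorname{tr}Y-2\operatorname{tr}A_1$, the first claim follows.

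Let $\Omega$ be the sign of $Y$, equal to $+1$ on its kernel. Then $HY-|Y|=(H-\Omega)Y$, and
$$\|(H-\Omega)Y\|^2\le\|(H-\Omega)|Y|^{1/2}\|^2=\operatorname{tr}H^2|Y|+\operatorname{tr}|Y|-2\operatorname{tr}HY\le2k\eta.\qquad\square$$

**Lemma A.2.** *Let $U$ be symmetric, $X\in\mathbb R^{d\times r}$ and $Y=XUX^\top$.*

*(i) If $H$ is a contraction and $T\succeq\pm U$, then $\operatorname{tr}HY\le\operatorname{tr}|Y|\le\operatorname{tr}XTX^\top$.*

*(ii) If $X$ has rank $r$ and $X^+=(X^\top X)^{-1}X^\top$, then $T=X^+|Y|X^{+\top}$ satisfies*
$$T\succeq\pm U,\qquad XTX^\top=|Y|,\qquad HXU-XT=(HY-|Y|)X^{+\top}.$$

*Proof.* For (i), evaluate the traces in an eigenbasis of $Y$ and use $XTX^\top\succeq\pm Y$. For (ii), use $|Y|\succeq\pm Y$, $X^+X=I$ and $XX^+|Y|=|Y|$. $\square$

### A.2 Proof of Theorem 2.1

**Part (a).** Formula (2) holds for arbitrary contractions. Let $(T,S)$ be feasible in (3). Lemma A.2(i) gives $\langle X,MX\rangle\le\langle X,\bar TX\rangle$ for all $X$. So the symmetric part of $S^{1/2}R^{-1}S^{1/2}$ is $\succeq I$, and its inverse $S^{-1/2}RS^{-1/2}$ is a contraction. Therefore
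$$J\le\|S^{1/2}K\|_\pi\,\|S^{1/2}Q\|_\pi\le\sum_c\pi_c\operatorname{tr}S_c.$$

**Part (b).** Put $e=\varepsilon/p$. We use repeatedly that $\Lambda\ge2N+1\ge3$, that $\pi_c\ge p$, and that $e<1/(225\Lambda^6)$. Define
$$X=RQ,\quad X'=RK,\quad D=K-Q,\quad Z=\tfrac12(X+X'),\quad\Delta=\tfrac12(X'-X)=\tfrac12RD,$$
$$S_c=\operatorname{sym}(K_c^\top X_c),\qquad S'_c=\operatorname{sym}(Q_c^\top X'_c).$$
The series for $R$ expresses $X_c$, $X'_c$ and $Z_c$ as averages of contractions. Thus $S_c\preceq I$. Also $J=\sum_c\pi_c\operatorname{tr}S_c$. For every self-adjoint operator $F$,
$$\langle X',FX\rangle=\langle Z,FZ\rangle-\langle\Delta,F\Delta\rangle.\tag{7}$$

*Step 1: keys and queries nearly agree.* The gradient in $K_c$ is $\pi_c(X_c-K_cS_c)$. So the family $(X_c-K_cS_c)$ has $\pi$-norm at most $e\sqrt p$, and each of its blocks has norm at most $e$.

Take unit vectors $y\in\mathbb R^r$ and $z\perp\operatorname{range}K_c$. By (5), the Hessian in the direction $zy^\top$ at $K_c$ is $-\pi_cy^\top S_cy$. Hence $S_c\succeq-eI$. The same statements hold for $Q,X',S'$.

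Orthonormality gives $\operatorname{tr}(D_c^\top K_cS_c)=\frac12\operatorname{tr}(D_c^\top D_cS_c)$. It follows that
$$\langle D,X\rangle\ge-\tfrac e2\|D\|_\pi^2-e\sqrt p\,\|D\|_\pi.$$
The same bound holds for $\langle-D,X'\rangle$. The two left sides add up to $-\langle D,RD\rangle\le-\|D\|_\pi^2/\Lambda$. Thus $\|D\|_\pi\le4\Lambda e\sqrt p$, and
$$\|D_c\|\le4\Lambda e,\qquad\|\Delta\|_\pi\le2\Lambda e\sqrt p,\qquad\|\Delta_c\|\le2\Lambda e.\tag{8}$$

*Step 2: the matrices $Z_c$ have full rank.* With $y,z$ as above, put $z'=(I-Q_cQ_c^\top)z$. Then $\|z-z'\|=\|D_c^\top z\|\le4\Lambda e$. Move $K_c$ along $zy^\top$ and $Q_c$ along $z'y^\top$. Applying (5) and dividing by $\pi_c$ gives
$$2(\Lambda^{-1}-4\Lambda e)-y^\top S_cy-\|z'\|^2y^\top S'_cy\le2e.$$
By (8), $\|S_c-S'_c\|_{\rm op}\le8\Lambda e$. Since $S'_c\succeq-eI$, we get $\|z'\|^2y^\top S'_cy\le y^\top S_cy+8\Lambda e+e$. Hence $y^\top S_cy\ge\Lambda^{-1}-9\Lambda e$. Together with Step 1, this yields
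$$S_c\succeq\frac I{2\Lambda},\qquad\|Z_c-K_cS_c\|\le3\Lambda e,\qquad\|Z_c^+\|_{\rm op}\le3\Lambda.\tag{9}$$

*Step 3: each token solves a one-step problem.* For $a\in c$, put $Y_a=Z_cU_aZ_c^\top$. This is a symmetric contraction with at most $k$ negative eigenvalues. Along an elementary rotation of $V_a$, differentiating (2) gives
$$\dot J=N\langle X',\dot MX\rangle,\qquad\ddot J=N\langle X',\ddot MX\rangle+2N^2\langle X',\dot MR\dot MX\rangle.$$
Apply (7) to each term. We have $\langle Z,\dot MZ\rangle=p_a\operatorname{tr}\dot HY_a$, and likewise for $\ddot M$. The term $\langle Z,\dot MR\dot MZ\rangle$ accounts for repeated occurrences of $a$. It is nonnegative because $R\succ0$.

The three inner products involving $\Delta$ are at most $2p_a\|\Delta_c\|^2$, $4p_a\|\Delta_c\|^2$ and $4p_a\|\Delta_c\|^2$ in absolute value. Since $|\dot J|\le\varepsilon$ and $\ddot J\le\varepsilon$, both $|\operatorname{tr}\dot HY_a|$ and $\operatorname{tr}\ddot HY_a$ are at most
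$$e+(4+8N)\|\Delta_c\|^2\le e+16\Lambda^3e^2\le2e.$$

Define $T_a=Z_c^+|Y_a|Z_c^{+\top}$. Lemmas A.1 and A.2 and (9) give
$$T_a\succeq\pm U_a,\qquad\|H_aZ_cU_a-Z_cT_a\|\le6\Lambda\sqrt{ke}.\tag{10}$$

*Step 4: complementary slackness.* Let $W=G-N\bar T-S^{-1}$. Since $(G-NM)Z=(K+Q)/2$,
$$(WZ)_c=\tfrac12(K_c+Q_c)-Z_cS_c^{-1}+N\big((MZ)_c-Z_c\bar T_c\big).$$
By (8), (9) and (10),
$$\|(WZ)_c\|\le7\Lambda^2e+6N\Lambda\sqrt{ke}\le4\Lambda^2\sqrt{ke}.\tag{11}$$

*Step 5: dual feasibility.* Fix a family $y=(y_c)$ of vectors in $\mathbb R^r$ with $\sum_c\pi_c\|y_c\|^2=1$. Because $d>rb$, some unit vector $z$ is orthogonal to the ranges of all the $Z_c$. Put
$$h_c=Z_c^{+\top}y_c,\qquad A_c=zh_c^\top-h_cz^\top.$$
Then $\|h_c\|\le3\Lambda\|y_c\|$, $A_cZ_c=zy_c^\top$ and $A_c^2Z_c=-h_cy_c^\top$. Let $A$ act on families by left multiplication with $A_c$. Its operator norm is at most $3\Lambda/\sqrt p$.

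Rotate $K_c$ and $Q_c$ by $\exp(tA_c)$, and rotate each $V_a$ with $a\in c$ by $\exp(tA_c)\oplus I_k$. Class $c$ has at most $3\pi_c/p$ parameter blocks. Each contributes at most $2\|h_c\|^2$ to $\|\theta'\|^2$ and to $\|\theta''\|$. So (6) gives
$$\ddot J\le108\Lambda^2e.$$

On this curve, $J(t)=\langle K,(G(t)-NM)^{-1}Q\rangle$ with $G(t)=\exp(-tA)\,G\exp(tA)$. Hence
$$\ddot J=-\langle X',\ddot GX\rangle+2\langle X',\dot GR\dot GX\rangle.$$
We have $\|\dot G\|_{\rm op}\le2\Lambda\|A\|_{\rm op}$ and $\|\ddot G\|_{\rm op}\le4\Lambda\|A\|_{\rm op}^2$. Using (7), (8) and $R\succ0$,
$$\ddot J\ge-\langle Z,\ddot GZ\rangle-432\Lambda^6e^2.$$

Finally, substitute $GZ=(N\bar T+S^{-1})Z+WZ$ and $Z_c^\top h_c=y_c$. By (11),
$$\begin{aligned}\tfrac12\langle Z,\ddot GZ\rangle&=\langle AZ,GAZ\rangle+\langle A^2Z,GZ\rangle\\&=\langle y,Wy\rangle-\sum_c\pi_ch_c^\top(WZ)_cy_c\ \le\ \langle y,Wy\rangle+12\Lambda^3\sqrt{ke}.\end{aligned}$$
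Combining these bounds,
$$\langle y,Wy\rangle\ge-12\Lambda^3\sqrt{ke}-54\Lambda^2e-216\Lambda^6e^2\ge-\delta.$$

Thus $G-N\bar T\succeq S^{-1}-\delta I\succeq(1-\delta)S^{-1}$, where we used $S\preceq I$. The pair $(T,S/(1-\delta))$ is feasible in (3) and has value $J/(1-\delta)$. This proves $J\ge(1-\delta)J^*$. Taking $\varepsilon=0$ and using part (a) gives the last claim. $\square$

### A.3 Long Products Change the Optimum

Take $b=1$, $r=2$, $d\ge3$, $U_1=\operatorname{diag}(1,0)$ and $U_2=I-2\alpha\alpha^\top$. Let the angle between the unit vector $\alpha$ and the first axis not be a multiple of $45^\circ$.

At a maximizer, the proof above with $\varepsilon=0$ gives $Z=KS$ and $WZ=0$. Hence $W=0$, so $\bar T$ commutes with $S$. Also $T_1=U_1$, because $Y_1\succeq0$.

Suppose $H_2$ is the reflection along $K\alpha$. Then (10) gives $T_2=S^{-1}U_2SU_2$. Symmetry of $T_2$ forces $S$ to commute with $U_2SU_2$. So $S$ commutes with $T_2$, and therefore with $T_1$, and is diagonal.

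If $S$ is scalar, then $\bar T$ is scalar and $T_2=I$, which would make $T_1$ scalar. Otherwise $U_2SU_2$ is diagonal too, so $U_2$ permutes the axes, which the choice of $\alpha$ excludes. Thus no maximizer uses this reflection.

### A.4 Proof of Theorem 2.2

Here $J=\langle K,g(M)Q\rangle$ and $g(M)\succ0$. For $\|X\|=1$, put
$$\varphi(X,V)=\langle X,MX\rangle=\sum_ap_a\operatorname{tr}(H_aXU_aX^\top).$$
Jensen's inequality gives
$$\langle X,g(M)X\rangle\ge g(\varphi(X,V)),\tag{12}$$
with equality when $X$ is an eigenvector of $M$. At every point, $J\le g(\lambda_{\max}(M))$.

**Part (a).** The first-order conditions are $g(M)Q=JK$ and $g(M)K=JQ$. The Hessian in $K$ alone is $-J$ times the identity, so $J\ge0$. Now $g(M)(K-Q)=-J(K-Q)$ forces $K=Q$. As $g$ is strictly increasing, $MK=\lambda K$ with $J=g(\lambda)$.

Hold $K=Q$ fixed. By (12), $J-g\circ\varphi$ is a nonnegative function of $V$ that vanishes at the current point. Since $g'>0$, this point is 0-stationary for $\varphi(K,\cdot)$.

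Lemmas A.1 and A.2 give $T_a\succeq\pm U_a$ with $H_aKU_a=KT_a$. Averaging yields $\lambda K=K\bar T$, so $\bar T=\lambda I$. By Lemma A.2(i), every choice of transitions has $\lambda_{\max}(M)\le\lambda$. Hence $g(\lambda)$ is the global maximum.

**Part (b).** For $C\succeq0$ of trace 1, put
$$\Phi(C)=\sum_ap_a\operatorname{tr}|C^{1/2}U_aC^{1/2}|.$$
The two lemmas give $\max_V\varphi(X,V)=\Phi(X^\top X)$. For $C\succ0$, Lemma A.2 gives $\Phi(C)=\min_{T_a\succeq\pm U_a}\operatorname{tr}(C\bar T)$. So $\Phi$ is concave, including at singular $C$ by continuity. Let $C^*$ maximize it. Then $J\le g(\Phi(C^*))$ everywhere.

First rotate $K$ along a great circle to $g(M)Q/\|g(M)Q\|$. Next rotate $Q$ to a nearest unit top eigenvector $X$ of $M$, keeping $K$ in this relation to $Q$. Neither move decreases $J$. We arrive at $K=Q=X$ with $J=g(\varphi_0)$, where $\varphi_0=\varphi(X,V)$.

Keep $K=Q$ from now on. By (12), it suffices to reach $\varphi=\Phi(C^*)$ within the set $\{\varphi\ge\varphi_0\}$. Identify each $V_a$ with its column space, since paths of subspaces lift to paths of frames. Superlevel sets of $\varphi$ are compact and semialgebraic. They therefore have finitely many components, each path-connected.

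With $X$ fixed, move $V$ to a maximizer over its component of the superlevel set. This is a local maximum in $V$, and hence a global one by Lemma A.1.

Write $X=OC^{1/2}$ with $O\in\mathrm{St}(d,r)$, and let $X_t=O((1-t)C+tC^*)^{1/2}$. Consider the compact set of pairs $(t,V)$ for which $V$ maximizes $\varphi(X_t,\cdot)$. For each token, the optimal subspaces are the $k$-dimensional ones that contain the negative eigenspace of $\Pi^\top X_tU_aX_t^\top\Pi$ and are orthogonal to its positive eigenspace. They form a Grassmannian, which is connected.

A compact space that maps onto $[0,1]$ with connected fibers is connected. By concavity, $\varphi\ge\varphi_0$ on this set. It contains the current point and a point with $\varphi=\Phi(C^*)$, so these lie in one path component of the superlevel set. $\square$

## B Learning from Samples

In this appendix $C$ denotes absolute constants.

### B.1 Proof of Corollary 3.1

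Let $\mathcal K$ be the convex set of parameter tuples whose blocks are contractions. On $\mathcal K$ every $H_a$ is a contraction. The product rule gives
$$\|D^js\|\le C(n+2)^j\qquad(j\le3).\tag{13}$$
By (5), the value, directional derivative and Hessian form of $s$ are bounded by $C(n+2)^2$ for $\|E\|\le1$. They are $C(n+2)^3$-Lipschitz in $(\theta,E)$.

We have $\mathbb E(n+2)^3\le CN^3$. By Markov's inequality, the sample mean of $(n+2)^3$ is at most $CN^3/\delta$, except with probability $\delta/4$. On this event, examples with $n>n_0$ contribute at most $CN^3/(\delta n_0)$ to each of the three quantities, in both the sample and the population.

For the remaining examples, apply Hoeffding's inequality on a net of pairs $(\theta,E)$. Their dimension is polynomial, since $b\le|\Sigma|\le1/p$ and $r<d$. Take $n_0$ and the sample size to be sufficiently large polynomials in $d,k,N,1/p,1/\delta,1/\varepsilon$. Then, except with total probability $\delta/2$, the empirical objective $\hat J$ and $J$ differ everywhere by at most $\varepsilon$ in value, gradient and Hessian.

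The retraction has derivatives of orders one to three bounded by $C$ on $\|E\|\le1/2$, as its power series shows. So (13) gives the smoothness required in §3.1. PRGD visits an $\varepsilon$-stationary point of $\hat J$, which is $2\varepsilon$-stationary for $J$. By Theorem 2.1, the returned iterate satisfies
$$J\ge J^*-15r\Lambda^3\sqrt{2k\varepsilon/p}-2\varepsilon.$$
An inverse-polynomial choice of $\varepsilon$ completes the proof. $\square$

### B.2 Proof of Theorem 3.2

Call $\theta$ *exact* if all $K_c$ and $Q_c$ equal one matrix $K$ and $V_a=\pm(K\alpha_a,0)$ for every $a$. Then $H_aK=KU_a$. So on every input $s_x=1$, and $s_z=-1/r$ for $z\ne x$. Let $\rho(\theta)$ be the distance from $\theta$ to the set of exact points.

*Step 1: quadratic growth.* For $K,Q\in\mathrm{St}(d,r)$, put
$$u_0=r-\operatorname{tr}K^\top Q=\tfrac12\|K-Q\|^2,\qquad u_a=r-\operatorname{tr}(U_aK^\top H_aQ).$$
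The matrix $U_aK^\top H_aQ$ is a contraction. Evaluate its trace in an orthonormal basis containing $\alpha_a$. With $v=\Pi V_a$, this gives
$$u_a\ge1+\langle K\alpha_a,Q\alpha_a\rangle-2\langle v,K\alpha_a\rangle\langle v,Q\alpha_a\rangle\ge1-\langle v,K\alpha_a\rangle^2-u_0.$$
Therefore
$$\min_\pm\|V_a\pm(K\alpha_a,0)\|^2\le2u_a+2u_0.\tag{14}$$

Call an input *short* if $n=0$ and $P_{c_0c_1}>0$, or if $n=1$ and $c_0=c_1=c_2$. Since $P_{cc}\ge\kappa$, each short input has probability at least $\omega^3/(2m(N+1))$. By a Chernoff bound, we may assume that each occurs with at least half its expected frequency.

Summing $1-s_x$ over the $m$ queries gives $\frac mru_0$ or $\frac mru_a$ for the corresponding projections. Irreducibility lets us chain the bounds on $\|K_c-Q_{c'}\|$ through at most $2b$ links. With (14), this yields
$$\rho^2\le\mathrm{poly}(1/\omega)\sum_{\text{short inputs}}(1-s_x).$$
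As $s_x\le1$ always, there is an inverse polynomial $\mu\le1$ such that the population and sample means of $1-s_x$ are both at least $4\mu\rho^2$.

*Step 2: comparison with cross-entropy.* Replace $\ell$ by $\tilde\ell=(\ell-\log(n+1+m))/\tau$. This only shifts the loss and rescales the step size. Let $\hat L$ be its sample mean. With $\psi(t)=e^t-1-t$, the identity $\sum_zs_z=0$ gives
$$\tilde\ell=-s_x+\frac1\tau\log\Big(1+\frac{\sum_z\psi(\tau s_z)}{n+1+m}\Big).\tag{15}$$
For $\tau\le1$ and $j\le3$, the $j$-th derivative of the last term is at most $C\tau(n+2)^j$ on $\mathcal K$. On the event of §B.1, the derivatives of $\hat L$ up to order three are therefore bounded by a polynomial $\Gamma\ge1$ that does not depend on $\tau$.

By Jensen's inequality, $\sum_{z\ne x}e^{\tau s_z}\ge re^{-\tau s_x/r}$. So $\tilde\ell\ge h(s_x)$, where
$$h(s)=-s+\frac1\tau\log\frac{n+1+e^{\tau s}+re^{-\tau s/r}}{n+1+m}.$$
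Exact points attain $h(1)$. On $[-1,1]$ we have $h'(s)\le-1/(1+e^{\tau s})\le-1/4$. Thus exact points minimize the loss of every example. Writing $\hat L^*$ for their common training loss,
$$\hat L-\hat L^*\ge\mu\rho^2.\tag{16}$$

*Step 3: a gradient bound near exact points.* Let $\rho\le1/4$, and let $\theta^*$ be a nearest exact point. Let $\theta(t)$ be the blockwise polar factor of $(1-t)\theta^*+t\theta$. Its $j$-th derivative has norm at most $C\rho^j$ for $1\le j\le3$.

The function $f(t)=\hat L(\theta(t))-\hat L^*$ satisfies $f(0)=f'(0)=0$, $|f''|\le C\Gamma\rho^2$ and $|f'''|\le C\Gamma\rho^3$. Taylor's theorem gives $f'(1)\ge2f(1)-C\Gamma\rho^3$. By (16), whenever $\rho\le\rho_0:=\mu/(C\Gamma)$,
$$\|\operatorname{grad}\hat L\|\ge\mu\rho/C,\qquad\hat L-\hat L^*\le C\Gamma\rho^2.\tag{17}$$

*Step 4: conclusion.* Let $\varepsilon_1$ be the uniform error from §B.1. By (15), an $\varepsilon$-stationary point of $\hat L$ is $\varepsilon_2$-stationary for $J$, where
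$$\varepsilon_2=r\varepsilon+Cr\tau N^3/\delta+\varepsilon_1.$$
Here $J^*=r$. Theorem 2.1 and Step 1 give $4\mu\rho^2\le15\Lambda^3\sqrt{\varepsilon_2/p}$ once the right side is below 1. Choose $\varepsilon$, $\varepsilon_1$ and $\tau$ inverse-polynomially small. By the second bound in (17), every such point then lies in
$$\mathcal N=\{\hat L-\hat L^*\le\mu\rho_0^2\}.$$
By (16), $\rho\le\rho_0$ throughout $\mathcal N$. A local minimum has zero gradient, so (17) makes it exact. This proves (a).

The best PRGD iterate lies in $\mathcal N$. A gradient step of size $1/(C\Gamma)$ lowers $\hat L$ by at least $\|\operatorname{grad}\hat L\|^2/(2C\Gamma)$, so later iterates remain in $\mathcal N$. By (17), each step multiplies $\hat L-\hat L^*$ by at most $1-\mu^2/(C\Gamma^2)$.

After $B\log L$ steps, (16) gives $\rho\le1/(C(L+2))$. By (13), all logits on inputs of length at most $L$ are then within $1/4$ of their exact values. The exact margin exceeds 1, which proves (b). $\square$

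## C Spurious Optima

We prove Proposition 3.3. Here $r=4$, and the global maximum of each objective is 4.

**Fixed vectors.** Suppose $MX=\pm X$ with $X\ne0$. Each map $X\mapsto H_aXU_a$ is a contraction, so $H_aX=\pm XU_a$ for all $a$. Then $X^\top X$ commutes with every $U_a$. It is scalar by irreducibility, so $X$ is a multiple of some $O\in\mathrm{St}(d,4)$.

The minus sign would give $H_a$ three negative eigenvalues, which is impossible. The plus sign forces $V_a=\pm(O\alpha_a,0)$. In that case call $\theta$ a *copy* with *frame* $O$.

For a fixed $a$, the linear functional $X\mapsto\langle X\alpha_a,\Pi V_a\rangle$ is nonzero on every nonzero fixed vector. So the fixed space has dimension one, and the frame is unique up to sign. By compactness, it depends continuously on the copy, up to sign.

Put $\bar K=(K+Q)/2$. Let $J_\infty$ be the squared norm of the projection of $\bar K$ onto the fixed space. Thus $J_\infty=\langle O,\bar K\rangle^2/4$ at copies, and $J_\infty=0$ elsewhere.

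Both $R$ and even powers $M^n$ are positive semidefinite. They decrease to the projection onto the fixed space as $N$ or $n$ grows. For any $A\succeq0$ we have $\langle K,AQ\rangle\le\langle\bar K,A\bar K\rangle$, with equality if $K=Q$. Hence the objectives in parts (a) and (b) have continuous upper bounds that decrease pointwise to
$$F=J_\infty\qquad\text{and}\qquad F=\tfrac{1-\eta}2(J_0+J_1)+\eta J_\infty,$$
respectively, where $J_j=\langle K,M^jQ\rangle$. At points with $K=Q$, the objectives are at least $F$.

**A criterion.** Let $\theta_0$ be a copy with $K=Q$ and frame $O=KU_{(45)}$. Then $J_\infty(\theta_0)=1$. It suffices to find an open set $\mathcal U\ni\theta_0$ with $F<F(\theta_0)$ on its boundary and $F<4$ on its closure. By compactness, the decreasing upper bounds eventually satisfy both strict inequalities. The objective then attains its maximum over the closure inside $\mathcal U$, with value below 4.

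**Part (a).** Let $\mathcal Z$ be the compact set of copies having a frame for which $O^\top K$ and $O^\top Q$ are both reflections. It contains $\theta_0$, and $J_\infty=1$ on it.

A copy near $\mathcal Z$ has a frame for which both matrices have determinant $-1$ and positive trace. A $4\times4$ orthogonal matrix of determinant $-1$ has trace at most 2, with equality only for reflections. So $J_\infty<1$ at all nearby points outside $\mathcal Z$. A small neighborhood of $\mathcal Z$ satisfies the criterion, and $\det K=\det Q$ on it.

**Part (b).** Give $(12)$ and $(45)$ equal probabilities, and give the other eight tokens positive probabilities with total $\eta/8$. At $\theta_0$, both frequent tokens satisfy $H_aK=KU_a$. Hence $J_0=4$ and $J_1\ge4-\eta$. So $\theta_0$ belongs to
$$\mathcal S=\{F\ge4(1-\eta)+\eta/2\}.$$
This set is compact, because $F$ is upper semicontinuous.

Every point of $\mathcal S$ has $J_\infty>0$ and is therefore a copy. It also satisfies $8-J_0-J_1\le8\eta/(1-\eta)$. By (14), $V_a$ is within $O(\sqrt\eta)$ of $\pm(K\alpha_a,0)$ for both frequent tokens. For small $\eta$, the continuous function
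$$\chi=\langle O\alpha_{(12)},K\alpha_{(12)}\rangle\,\langle O\alpha_{(45)},K\alpha_{(45)}\rangle$$
thus satisfies $|\chi|\ge1/2$ on $\mathcal S$. Its sign splits $\mathcal S$ into two compact sets.

We have $\chi(\theta_0)=-1$. On the other hand, $F=4$ forces $K=Q=\pm O$ and hence $\chi=1$. A neighborhood of the negative part whose closure misses the positive part satisfies the criterion. $\square$
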